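\documentclass{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\edge}{edge}
\DeclareMathOperator{\sign}{sign}

\title{Consistent Network Classifiers Are Weak Learners: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In social machine learning, agents average the outputs of trained classifiers over a graph and over an unlimited data stream. The network is consistent as soon as the mean score has the correct sign under both hypotheses, by however small a margin. This suggests that it needs much less training than an ordinary classifier. We settle the question with an exact threshold. Suppose that some classifier in a given class has correlation at least $\rho$ with the label, and let $\theta(\rho)=\frac{2}{\pi^2}\sum_{j\text{ odd}}\rho^j/j^2$. Untrained Cauchy scores are consistent with probability at least $\theta(\rho)$. Every training rule that guarantees a higher probability is a weak learner: under label noise, a threshold on its own output beats chance by an inverse polynomial in the number $N$ of training samples. Above probability $1/4$ this edge is of order at least $N^{-2}$, which is optimal. We obtain a boosting theorem that assumes no quantitative edge, namely that efficient consistent training is equivalent to efficient agnostic learning. For neural networks with one hidden layer, both are intractable under a standard assumption.
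\end{abstract}

\section{Introduction and Related Work}

The Social Machine Learning (SML) strategy of Bordignon, Vlaski, Matta and Sayed \cite{source} replaces the likelihoods used in social learning \cite{asl} by locally trained classifiers, whose scores are accumulated over space and time. Its main guarantee is a lower bound on the probability that training produces a \emph{consistent} network, one that eventually identifies either hypothesis. The bound was refined in \cite{journal}, extended to finite streams in \cite{hu}, and extended to approximate optimization in \cite{hu26}. These results give sufficient conditions, and they use the Rademacher complexity to show that the classifiers generalize. Tests built on a single trained classifier are likewise analyzed through a quantitative separation of the two classes \cite{ghp}.

Consistency itself asks for much less. It is a pair of strict inequalities with no margin, because a long stream amplifies any bias of the right sign. If the labels are noiseless, memorizing one example of each class is already enough. It is therefore natural to hope that SML works with very little training, or for classes that cannot be learned efficiently. We are not aware of a converse that rules this out for general classes and general training rules.

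Boosting theory does not supply one. Classical boosting \cite{schapire} and agnostic boosting \cite{kmv,feldman} start from a classifier whose advantage over chance, or \emph{edge}, is at least an inverse polynomial. The closest condition to consistency is the two-sided advantage of Long and Servedio \cite{ls}, which also has a prescribed margin. The characterization of boostable guarantees in \cite{bressan} requires separation from what random guessing attains. There is a good reason for these requirements: a small edge can come from memorization alone, as in \cite{gks}.

We show that the margin need not be assumed, because it follows from consistency under label noise. Specifically: $i)$ consistency with an explicit probability $\theta(\rho)<1/4$ needs no training at all; $ii)$ any higher probability forces an inverse-polynomial edge, for every class and every training rule; $iii)$ above $1/4$, the optimal order of this edge is $N^{-2}$; and $iv)$ consistent training is consequently as hard as agnostic learning, and is intractable for the neural networks of \cite{source}.

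The proofs borrow three known devices. Cauchy projections come from sketching \cite{indyk}, and their signs were studied in \cite{lsh}. Our treatment of a sample from a random atomic measure follows the posterior calculus of \cite{jlp}. Hybrid arguments were used to turn distinguishers into weak learners in \cite{vadhan,kl}. The new step is a random model against which no score without an edge does better than Cauchy noise.

\emph{Notation:} Boldface marks random quantities. For a measure $L$ and a function $f$ on a finite set, $Lf=\sum_hL(h)f(h)$. Logarithms are natural, $\jmath=\sqrt{-1}$, and $O(\cdot)$ hides absolute constants. The subscripted $\pi_k$ are Perron weights.

\section{The Decision-Making Problem}

A network of $K$ agents must identify a state $\gamma\in\{-1,+1\}$. Agent $k$ observes features in a finite set $\mathcal H_k$, and $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_K$. None of our bounds depends on the size of $\mathcal H$. A \emph{model} is a pair $p=(L_+,L_-)$ of distributions on $\mathcal H$. Under state $\gamma$, the vectors $\bm h_i=(\bm h_{1,i},\dots,\bm h_{K,i})$ are i.i.d.\ over time with law $L_\gamma$. They may be dependent across agents. A \emph{labeled sample} is a pair $(\bm h,\bm\gamma)$ with $\bm\gamma$ uniform and $\bm h\sim L_{\bm\gamma}$.

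After training, agent $k$ holds a score $c_k$, which includes any debiasing term. It decides by the sign of
\begin{equation}
\bm\lambda_{k,i}=\sum_{\ell=1}^Ka_{\ell k}\big[(1-\delta)\bm\lambda_{\ell,i-1}+\delta\,c_\ell(\bm h_{\ell,i})\big].
\end{equation}
Here $[a_{\ell k}]$ is primitive and left-stochastic, with Perron weights $\pi_k$. Define the network score $f(h)=\sum_k\pi_kc_k(h_k)$. In steady state, $\bm\lambda_{k,i}$ concentrates at $L_\gamma f$ as $\delta\to0$ \cite{asl}. Following \cite{source,journal}, we call $f$ \emph{consistent} for $p$ if
\begin{equation}\label{eq:cons}
L_+f>0>L_-f.
\end{equation}
A \emph{training rule} is any randomized map from $N$ independent labeled samples to a function $\bm f:\mathcal H\to\mathbb R$. This includes SML with any loss, optimizer and debiasing step, with $N$ counting the samples of all agents. It also includes centralized training.

Fix a class $\mathcal G$ of functions $\mathcal H\to[-1,1]$ and a number $\rho\in(0,1)$, and let
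\begin{equation}
\cor_p(g)=\tfrac12(L_+g-L_-g),\qquad
\mathcal P_\rho=\{p:\ \cor_p(g)\ge\rho\text{ for some }g\in\mathcal G\}.
\end{equation}
The guarantee offered by a training rule is
\begin{equation}
P_c=\inf_{p\in\mathcal P_\rho}\P(\bm f\text{ is consistent for }p),
\end{equation}
where the rule is trained on samples from $p$.

The family $\mathcal P_\rho$ satisfies the risk assumption of \cite{source}. Indeed, let
\[
\omega_\rho=\log\frac{1+\rho}{1-\rho},\qquad
I(\rho)=\frac{1+\rho}2\log(1+\rho)+\frac{1-\rho}2\log(1-\rho).
\]
Suppose that $g=\sum_k\pi_kg_k(h_k)$, with $|g_k|\le1$, has correlation at least $\rho$. Bounding the logistic loss by its chord gives
\begin{equation}\label{eq:risk}
\sum_k\pi_k\,\E\log\big(1+e^{-\omega_\rho\bm\gamma g_k(\bm h_k)}\big)\le\log2-I(\rho).
\end{equation}

We compare \eqref{eq:cons} with performance on a single observation, measured by
\begin{equation}
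\edge_p(f)=\max_{\tau\in\mathbb R}\big|L_+(f>\tau)-L_-(f>\tau)\big|.
\end{equation}
This is the largest correlation of a classifier $\pm\sign(f-\tau)$. That classifier has error probability $(1-\edge_p(f))/2$.

Finally, for a model $q=(D_+,D_-)$ and $r\in(0,1)$, let $q^r$ be the model with $L_\pm=\frac{1+r}2D_\pm+\frac{1-r}2D_\mp$. Its samples are those of $q$, with each label flipped with probability $(1-r)/2$. Correlations and edges under $q^r$ are $r$ times those under $q$. A score $f$ is consistent for $q^r$ exactly when $(D_+f,D_-f)$ lies in the convex cone
\begin{equation}\label{eq:cone}
\mathcal C_r=\{(x,y):|x+y|<r(x-y)\}=\big\{(x,y):x>0>y,\ \big|\log|x/y|\big|<\omega_r\big\}.
\end{equation}

\section{Untrained Local Classifiers}

We first find what can be achieved without data. Define
\begin{equation}
\theta(\rho)=\frac2{\pi^2}\sum_{j=0}^\infty\frac{\rho^{2j+1}}{(2j+1)^2}.
\end{equation}
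This function increases continuously from $\theta(0)=0$ to $\theta(1)=1/4$.

\begin{lemma}[\textbf{Signs of Cauchy Averages}]\label{lem:cauchy}
Let $L_+\ne L_-$ and $\Delta(t)=\|L_+-tL_-\|_1$. Let the values $\bm f(h)$ be i.i.d.\ Cauchy with location $m$ and unit scale. Then $L_+\bm f$ and $L_-\bm f$ have opposite signs with probability
\begin{equation}\label{eq:signs}
\frac1{\pi^2}\int_0^\infty\log\frac{|\Delta(t)+\jmath m(1-t)|}{|1-t|\,|1+\jmath m|}\,\frac{dt}t .
\end{equation}
This probability is largest at $m=0$.
\end{lemma}

\begin{proof}
Let $\bm A=L_+\bm f$ and $\bm B=L_-\bm f$. Then $\E e^{\jmath(a\bm A+b\bm B)}=\exp\{-\|aL_++bL_-\|_1+\jmath m(a+b)\}$. Use $\sign x=\frac2\pi\int_0^\infty\sin(ax)\,da/a$, whose truncations are uniformly bounded, and substitute $b=ta$:
\[
\E\,\sign\bm A\,\sign\bm B=\frac2{\pi^2}\int_0^\infty\!\!\int_0^\infty\mathrm{Re}\big(e^{-az_1}-e^{-az_2}\big)\frac{da}a\frac{dt}t,
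\]
where $z_1=\Delta(t)+\jmath m(1-t)$ and $z_2=(1+t)(1+\jmath m)$. The double integral converges absolutely. Indeed, $\Delta(t)/(1+t)$ is bounded away from zero, and $z_1$ or its conjugate is within $2(1+|m|)\min(1,t)$ of $z_2$.

By Frullani's formula the inner integral is $\log|z_2/z_1|$. Since $\int_0^\infty\log\frac{1+t}{|1-t|}\frac{dt}t=\frac{\pi^2}2$, we obtain \eqref{eq:signs}. The last claim follows from $\Delta(t)\ge|1-t|$, which gives $|z_1|\le\Delta(t)|1+\jmath m|$.
\end{proof}

\begin{theorem}[\textbf{Consistency Without Training}]\label{thm:free}
For every $\mathcal G$, a score with i.i.d.\ standard Cauchy values has $P_c\ge\theta(\rho)$. If the members of $\mathcal G$ have the form $\sum_k\pi_kg_k(h_k)$ with $|g_k|\le1$, the same holds when each agent draws its own local score in this way.
\end{theorem}

\begin{proof}
Let $\rho_1=\cor_p(g)\ge\rho$ and $\mu=\frac12(L_+g+L_-g)$, so that $|\mu|+\rho_1\le1$. Since $\Delta(t)\ge|L_+g-tL_-g|$,
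\[
\frac{\Delta(t)}{|1-t|}\ge\max\{1,|y|\},\qquad y=\mu+\rho_1\frac{1+t}{1-t}.
\]
By the symmetry $\bm f\to-\bm f$, the probability of \eqref{eq:cons} is half of \eqref{eq:signs} with $m=0$. Changing variables from $t$ to $y$, it is at least
\[
\frac1{2\pi^2}\int_{|y|>1}\frac{2\rho_1\log|y|}{(y-\mu)^2-\rho_1^2}\,dy
\ \ge\ \frac2{\pi^2}\int_1^\infty\frac{\rho_1\log y}{y^2-\rho_1^2}\,dy=\theta(\rho_1).
\]
The inequality pairs $y$ with $-y$ and uses the convexity of $1/(z^2-\rho_1^2)$ on $z>\rho_1$. The equality follows by expanding in powers of $\rho_1$. For the second claim, apply the first on the disjoint union of the sets $\mathcal H_k$, giving the $k$-th marginal of $L_\pm$ the weight $\pi_k$.
\end{proof}

Both inequalities are equalities for the two-point model $L_\pm=(\frac{1\pm r}2,\frac{1\mp r}2)$ with $\rho_1=r$. In that model the two orders of opposite signs are equally likely for every $m$. Lemma~\ref{lem:cauchy} therefore also gives
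\begin{equation}\label{eq:cauchycone}
\P\big((\bm X,\bm Y)\in\mathcal C_r\big)\le\theta(r)\quad\text{for i.i.d.\ Cauchy }\bm X,\bm Y\text{ of any location and scale.}
\end{equation}

\section{Trained Network Classifiers}

Fix any training rule, with sample size $N$ and guarantee $P_c$ on $\mathcal P_\rho$. Fix also $r\in(0,1)$, a model $q=(D_+,D_-)$ and a function $g\in\mathcal G$ such that
\begin{equation}\label{eq:setup}
\zeta\triangleq r\cor_q(g)-\rho>0,\qquad\text{and let }n\ge\max\{N,1/\zeta\}.
\end{equation}
In Theorems~\ref{thm:main} and~\ref{thm:quarter}, $\bm f$ is the output of the rule on $N$ samples from $q^r$.

\subsection{The Consistency Threshold}

\begin{theorem}[\textbf{Consistency Forces an Edge}]\label{thm:main}
For every $r\in(0,1)$ and $\kappa>0$ there is a constant $C$, depending only on $r$ and $\kappa$, such that under \eqref{eq:setup}
\begin{equation}
\P\Big(\edge_q(\bm f)\ge(2n)^{-C}\Big)\ \ge\ \frac{P_c-\theta(r)}{1-\theta(r)}-\kappa .
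\end{equation}
\end{theorem}

The idea is to replace $D_+$ and $D_-$ by random measures whose atoms are so small that the training set still looks like a sample from $q^r$. A score without an edge takes nearly the same values on the unseen atoms of both measures. It can then rely only on memorization and luck, and the following game measures what these can achieve.

A \emph{design} is a random pair $(\bm\nu_+,\bm\nu_-)$ of probability laws on $(0,\infty)$. A player, who does not see its realization, chooses two finite lists $(x_j)$ and $(y_j)$ of real numbers and a finitely supported law $F$ on $\mathbb R$. Given the design, put
\begin{equation}\label{eq:game}
\bm X=\sum_j\bm w_jx_j+\bm Z,\qquad \bm Y=\sum_j\bm w'_jy_j+\bm Z'.
\end{equation}
Here $\bm w_j\sim\bm\nu_+$, and $\bm Z$ is the sum of $wz$ over a Poisson process of points $(w,z)$ with intensity $w^{-1}\bm\nu_+(dw)F(dz)$. The primed variables are defined in the same way from $\bm\nu_-$. All of these are conditionally independent. The \emph{value} of the design is the supremum of $\P((\bm X,\bm Y)\in\mathcal C_r)$ over the player's choices.

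\begin{lemma}[\textbf{Reduction to the Game}]\label{lem:game}
Let $\epsilon>0$ be smaller than a suitable absolute constant, and let $w_0>0$. Suppose that a design has value at most $\Theta<1$ and that, almost surely,
\begin{equation}\label{eq:tails}
\bm\nu_\pm\big((0,w_0)\big)\le\epsilon/n,\qquad \bm\nu_\pm\big((\epsilon^3/n^2,\infty)\big)\le\epsilon^2/n^2 .
\end{equation}
Then $P_c\le\Theta+(1-\Theta)\,\P(\edge_q(\bm f)\ge\epsilon w_0)+O(\epsilon)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a random model in $\mathcal P_\rho$.} Condition on the design. For $\xi=\pm1$, let $D_{\xi,w}=D_\xi$ if $w\ge w_0$, and $D_{\xi,w}=D_+$ otherwise. Let $\bm\Xi_+$ and $\bm\Xi_-$ be independent Poisson processes of points $(w,h)$, with intensities $w^{-1}\bm\nu_\xi(dw)D_{\xi,w}(h)$. Let $\bm G_\xi$ be the measure on $\mathcal H$ that places mass $w$ at $h$ for each point of $\bm\Xi_\xi$.

Call a point heavy if $w>\epsilon^3/n^2$. The heavy points of $\bm\Xi_\xi$ have expected total mass at most $\epsilon^2/n^2$. Their mass is thus at most $\epsilon/n$, except with probability $\epsilon$. For $v\in\{1,g\}$, the contribution of the other points to $\bm G_\xi v$ has variance at most $\epsilon^3/n^2$, and its mean is within $3\epsilon/n$ of $D_\xi v$. By Chebyshev's inequality, outside an event of probability $O(\epsilon)$,
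\begin{equation}\label{eq:good}
|\bm G_\xi v-D_\xi v|\le5\epsilon/n\quad(\xi=\pm1,\ v\in\{1,g\}),\qquad \sum_{\text{all points}}w^2=O(\epsilon/n^2).
\end{equation}
Put $\bm\Lambda_\gamma=\sum_\xi\frac{1+r\gamma\xi}2\bm G_\xi$, and let $\bm p$ be the model obtained by normalizing $\bm\Lambda_+$ and $\bm\Lambda_-$. On \eqref{eq:good}, we have $\cor_{\bm p}(g)\ge\rho+\zeta-O(\epsilon/n)\ge\rho$, so $\bm p\in\mathcal P_\rho$. A score $f$ is consistent for $\bm p$ exactly when $(\bm G_+f,\bm G_-f)\in\mathcal C_r$. For a training set $S$, let $\Phi(S,\bm\Xi)$ be the probability that the output of the rule has this property.

\emph{Step 2: drawing the training set first.} A labeled sample from $\bm p$ picks $\gamma$ uniformly, and then picks the point $(w,h)\in\bm\Xi_\xi$ with probability $\frac{1+r\gamma\xi}2w/\bm\Lambda_\gamma(\mathcal H)$. On \eqref{eq:good}, the $N$ picked points are distinct except with probability $O(\epsilon)$. The product of the $N$ normalizing constants is at least $1-O(\epsilon)$. Hence
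\begin{equation}\label{eq:mecke}
P_c-O(\epsilon)\le\E\sum_{(\gamma_j,\xi_j)_{j\le N}}\ \sum_{\substack{(w_j,h_j)\in\bm\Xi_{\xi_j}\\ \text{distinct}}}\ \prod_{j=1}^N\frac{1+r\gamma_j\xi_j}4\,w_j\ \Phi\big((h_j,\gamma_j)_{j\le N},\bm\Xi\big).
\end{equation}
The multivariate Mecke formula \cite[Thm.~4.4]{lp} replaces an expected sum over distinct points of a Poisson process by an integral against the intensity, with those points added to the process. The right side of \eqref{eq:mecke} therefore equals $\E\,\Phi(\bm S,\bm\Xi^*)$ in the following experiment. Independently for each $j$ and independently of $\bm\Xi$, draw $(\bm\gamma_j,\bm\xi_j)$ with probabilities $(1+r\gamma\xi)/4$, then $\bm w_j\sim\bm\nu_{\bm\xi_j}$, and then $\bm h_j\sim D_{\bm\xi_j,\bm w_j}$. Let $\bm S=(\bm h_j,\bm\gamma_j)_{j\le N}$, and form $\bm\Xi^*$ by adding each $(\bm w_j,\bm h_j)$ to $\bm\Xi_{\bm\xi_j}$.

By \eqref{eq:tails}, drawing $\bm h_j\sim D_{\bm\xi_j}$ instead changes probabilities by at most $\epsilon$. After this change, $\bm S$ consists of $N$ samples from $q^r$. Moreover, $(\bm S,(\bm\xi_j),\bm f)$ is independent of the design and of $\bm\Xi$, and the weights $\bm w_j$ depend on it only through the $\bm\xi_j$. We now average over the design as well.

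\emph{Step 3: erasing the difference between the classes.} Condition on $(\bm S,(\bm\xi_j),\bm f)$. Take the points of $\bm\Xi_-$ with $w\ge w_0$, whose expected number is at most $1/w_0$. One at a time, change the law of their locations from $D_-$ to $D_+$. Fix all weights and all other locations. Since $\mathcal C_r$ is convex, the event of consistency says that $\bm f(h)$ lies in an interval, where $h$ is the location being changed. Each change thus alters its probability by at most $2\edge_q(\bm f)$.

After all changes, the pair of means is distributed as in \eqref{eq:game}. The law $F$ is that of $\bm f$ under $D_+$, and the lists are the values $\bm f(\bm h_j)$, split according to $\bm\xi_j$. The conditional probability of consistency is therefore at most $\min\{1,\Theta+2\edge_q(\bm f)/w_0\}$. Taking expectations proves the lemma.
\end{proof}

It remains to find a design whose value is close to $\theta(r)$. We spread the atoms over many scales. This defeats memorization, and it forces the unseen part to behave like a Cauchy variable.

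\begin{lemma}[\textbf{An Optimal Design}]\label{lem:design}
For $0<\alpha\le1/2$, let $\bm V=\bm\sigma e^{\bm v}$. Here $\bm\sigma$ is positive stable, with $\E e^{-y\bm\sigma}=e^{-y^\alpha}$, and $\bm v$ is independent with density $\frac\alpha2e^{-\alpha|t|}$. Let $\bm u$ be uniform on an interval of length $\alpha^{-1/2}$, and let $\bm\nu_+=\bm\nu_-$ be the law of $e^{\bm u}\bm V$ given $\bm u$. For every $r$ and $\epsilon>0$ there is an $\alpha$ for which this design has value at most $\theta(r)+\epsilon$, wherever the interval is placed.
\end{lemma}

\begin{proof}
\emph{Step 1: the lists do not help.} Condition on $\bm u=u$. By Kanter's representation \cite{kanter}, $\log\bm\sigma$ is the sum of $-\frac{1-\alpha}\alpha\log\bm E$ and an independent term, where $\bm E$ is standard exponential. Its density is therefore at most $\alpha/((1-\alpha)e)\le\alpha$.

Let $\bm T=\sum_j\bm w_jx_j$. Given the factors $e^{\bm v_j}$, stability shows that $\bm T$ is distributed as $\beta_1\bm\sigma_1-\beta_2\bm\sigma_2$ for some $\beta_1,\beta_2\ge0$, with $\bm\sigma_1,\bm\sigma_2$ independent copies of $\bm\sigma$. Given $\bm\sigma_2$, the event $c\le\bm T\le Mc$ confines $\log\bm\sigma_1$ to an interval of length at most $\log M$. The negative case is symmetric. Thus
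\begin{equation}\label{eq:spread}
\P(c\le|\bm T|\le Mc)\le2\alpha\log M\qquad(c>0,\ M\ge1).
\end{equation}
Fix $M\ge2$. By \eqref{eq:spread}, the event $|\bm Z|/M<|\bm T|\le M|\bm Z|$ has probability at most $4\alpha\log M$. If $|\bm T|>M|\bm Z|$ and $(\bm X,\bm Y)\in\mathcal C_r$, then $|\bm T|$ is within a factor $2e^{\omega_r}$ of $|\bm Y|>0$. Since $\bm T$ and $\bm Y$ are independent, this has probability at most $4\alpha\log(2e^{\omega_r})$. The same bounds hold for the list in $\bm Y$.

In the remaining case, each list contributes at most a fraction $1/M$ of the corresponding Poisson sum. Then $(\bm X,\bm Y)\in\mathcal C_r$ implies $(\bm Z,\bm Z')\in\mathcal C_{r'}$, where $\omega_{r'}=\omega_r+\log\frac{M+1}{M-1}$. We can make $r'$ arbitrarily close to $r$ by choosing $M$ before $\alpha$. Since $\theta$ is continuous, it suffices to prove that, for fixed $r'$ and $\epsilon$ and all small $\alpha$,
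\begin{equation}\label{eq:goal}
\P\big((\bm Z,\bm Z')\in\mathcal C_{r'}\big)\le\theta(r')+2\epsilon,
\end{equation}
uniformly in $F$ and in the position of the interval.

\emph{Step 2: the Poisson sums are nearly stable.} We may assume that $F$ is not concentrated at zero. The density $\psi$ of $\log\bm V$ is a convolution with the density of $\bm v$. It is therefore positive and continuously differentiable, with $|\psi'|\le\alpha\psi$. Define
\[
\varphi_\pm(t)=\int_{\pm z>0}|z|\,\psi(t-\log|z|)\,F(dz),\qquad\varphi=\varphi_++\varphi_-.
\]
These functions are integrable, $\varphi>0$, and $|\varphi_\pm'|\le\alpha\varphi_\pm$. Given $\bm u=u$, the variables $\bm Z$ and $\bm Z'$ are i.i.d. Their summands $x=wz$ have intensity $\varphi_{\sign x}(\log|x|-u)\,dx/x^2$.

Parametrize $u$ by $u=\log\varphi(t)-t$. This is a decreasing bijection of $\mathbb R$, with slope in $[-\frac32,-\frac12]$. Put
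\[
s(t)=\frac{\varphi_+(t)-\varphi_-(t)}{\varphi(t)},\qquad b(t)=\frac1{\varphi(t)}\int_{-\infty}^t(\varphi_+-\varphi_-),\qquad \bm U=\frac{\bm Z}{\varphi(t)}-b(t).
\]
Since $\varphi(t)=e^{t+u}$, the characteristic function of $\bm U$ is
\begin{equation}\label{eq:levy}
\E e^{\jmath y\bm U}=\exp\int\big(e^{\jmath yx}-1-\jmath yx\,1_{|x|\le1}\big)\,\frac{\varphi_{\sign x}(t+\log|x|)}{\varphi(t)}\,\frac{dx}{x^2}.
\end{equation}
The ratio in \eqref{eq:levy} is within a factor $\max(|x|,1/|x|)^\alpha$ of $(1+s(t)\sign x)/2$. In particular it is at most $\max(|x|,1/|x|)^{1/2}$. This bound has two consequences.

First, the laws of $\bm U$ form a tight family over all $\alpha$, $F$ and $t$. Hence there is a constant $b_0$ such that, when $|b(t)|>b_0$, the variables $\bm Z$ and $\bm Z'$ have the same sign with probability at least $1-\epsilon$.

Second, along any sequence with $\alpha\to0$ and $s(t)\to0$, dominated convergence shows that \eqref{eq:levy} tends to $e^{-\pi|y|/2}$. If also $|b(t)|\le b_0$, then $(\bm Z,\bm Z')/\varphi(t)$ converges along a subsequence to an i.i.d.\ Cauchy pair. The boundary of the cone is null for this limit. By \eqref{eq:cauchycone}, there is therefore an $s_0>0$ such that
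\[
\P\big((\bm Z,\bm Z')\in\mathcal C_{r'}\mid\bm u=u\big)\le\theta(r')+\epsilon\qquad\text{if }\alpha\le s_0,\ |s(t)|\le s_0,\ |b(t)|\le b_0 .
\]

\emph{Step 3: skewed laws are rarely centered.} It remains to bound the probability of those $u$ for which $|s(t)|>s_0$ and $|b(t)|\le b_0$. Differentiation gives
\[
|s'|\le4\alpha\varphi_+\varphi_-/\varphi^2\le\alpha,\qquad b'=s-b\,\varphi'/\varphi .
\]
As $u$ runs through its interval, $t$ runs through an interval of length at most $2\alpha^{-1/2}$. On it, $s$ varies by at most $2\sqrt\alpha$. Take $\alpha$ so small that $2\sqrt\alpha\le s_0/2$ and $\alpha b_0\le s_0/4$.

If $|s|>s_0$ somewhere on this interval, then $s$ has a fixed sign and $|s|\ge s_0/2$ throughout. Wherever $|b|\le b_0$, the derivative $b'$ has that sign and $|b'|\ge s_0/4$. So $b$ crosses $[-b_0,b_0]$ at most once, over a range of $t$ of length at most $8b_0/s_0$. The corresponding values of $u$ have probability at most $12b_0\sqrt\alpha/s_0$. This is below $\epsilon$ for small $\alpha$, which proves \eqref{eq:goal}.
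\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\epsilon$ small, and take $\alpha$ from Lemma~\ref{lem:design}. Both $\E\bm V^{\alpha/2}$ and $\E\bm V^{-\alpha/2}$ are finite. Start the interval for $\bm u$ at $-C_1\log(2n)$ and let $w_0=(2n)^{-C_2}$. By Markov's inequality, \eqref{eq:tails} holds for suitable $C_1$ and $C_2$ that depend only on $\alpha$ and $\epsilon$. Lemma~\ref{lem:game} then gives
\[
P_c\le\theta(r)+(1-\theta(r))\,\P(\edge_q(\bm f)\ge\epsilon w_0)+O(\epsilon).
\]
Since $1-\theta(r)\ge3/4$, the theorem follows with $\epsilon$ a small multiple of $\kappa$.
\end{proof}

Theorems~\ref{thm:free} and~\ref{thm:main} meet exactly. If $P_c>\theta(\rho)$, we can choose $r>\rho$ with $\theta(r)<P_c$. The rule is then a weak learner for every model on which $\mathcal G$ has correlation above $\rho/r$. At $P_c=\theta(\rho)$ no such conclusion is possible, because the Cauchy score has vanishing edge when $D_+$ and $D_-$ are uniform on large sets. Note that Theorem~\ref{thm:main} concerns a single run of the original rule. Lower bounds on the sample size for weak learning thus apply to consistent training with the same $N$.

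\subsection{The Size of the Edge}

The proof above does not give an explicit exponent $C$. For guarantees above $1/4$, which include the regime $P_c\to1$ studied in \cite{source}, we can find the optimal one.

\begin{theorem}[\textbf{Quadratic Edge}]\label{thm:quarter}
For every $r\in(0,1)$ and $\kappa>0$ there is a constant $c>0$, depending only on $r$ and $\kappa$, such that under \eqref{eq:setup}
\begin{equation}
\P\Big(\edge_q(\bm f)\ge c/n^2\Big)\ \ge\ \tfrac43\big(P_c-\tfrac14\big)-\kappa .
\end{equation}
\end{theorem}

\begin{proof}
Let $\log\bm M_+$ and $\log\bm M_-$ be independent and uniform on $[\log M_0,\log M_0+R]$, where $M_0=n^2/\epsilon^3$. Let $\bm\nu_\pm$ be the point mass at $1/\bm M_\pm$. Then \eqref{eq:tails} holds with $w_0=e^{-R}/M_0$. The game becomes
\[
\bm X=(x+\bm W)/\bm M_+,\qquad\bm Y=(y+\bm W')/\bm M_-,
\]
where $x$ and $y$ are the sums of the lists. The variable $\bm W$ is a random walk $(\bm W_j)$ with step law $F$, stopped after a Poisson$(\bm M_+)$ number of steps, and $\bm W'$ is an independent copy. For $j\ge1$, the number of steps equals $j$ with probability at most $\frac1R\int_0^\infty e^{-M}M^{j-1}dM/j!=1/(Rj)$.

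Let $\bm\tau$ be the first time the walk is positive. The Spitzer--Baxter identity \cite[Ch.~XVIII]{feller} states that, for $0<z<1$ and $\lambda\ge0$,
\[
\sum_{j\ge1}\frac{z^j}j\,\E\big[e^{-\lambda\bm W_j};\bm W_j>0\big]=-\log H(\lambda),\qquad H(\lambda)=1-\E\big[z^{\bm\tau}e^{-\lambda\bm W_{\bm\tau}};\bm\tau<\infty\big].
\]
The function $H$ is positive and concave, so $H(2\lambda)\le2H(\lambda)$. Subtract the identities at $\lambda=1/(4a)$ and $2\lambda$, use $e^{-t}-e^{-2t}\ge1/6$ on $[1/4,1]$, and let $z\uparrow1$. This gives $\sum_j\frac1j\P(a\le\bm W_j\le4a)\le6\log2$ for every $a>0$. Applying the same bound to $-\bm W_j$, we obtain
\[
\P(a\le|\bm W|\le4a)\le9/R .
\]
If $x=0$ or $|\bm W|>2|x|$, then $\bm X$ has the sign of $\bm W$. For $x\neq0$, the case $|x|/2\le|\bm W|\le2|x|$ has probability at most $9/R$. If $|\bm W|<|x|/2$ and $(\bm X,\bm Y)\in\mathcal C_r$, then $\log\bm M_+$ lies in an interval of length $\log3+2\omega_r$ determined by $\bm Y$. This has probability at most $(\log3+2\omega_r)/R$. The same reasoning applies to $\bm Y$.

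Since $\bm W$ and $\bm W'$ are i.i.d., $\P(\bm W>0>\bm W')\le1/4$. The value of the design is thus at most $1/4+(21+4\omega_r)/R$. Take $R=(21+4\omega_r)/\epsilon$, with $\epsilon$ a small multiple of $\kappa$. Lemma~\ref{lem:game} gives the theorem with $c=\epsilon^4e^{-R}$.
\end{proof}

The order $N^{-2}$ cannot be improved. To see this, let $\mathcal G$ consist of one balanced $\pm1$-valued function $g$, and let $\bm\mu$ be its mean over the training set. Consider the rule that outputs $g-\bm\mu$ if two training features coincide. Otherwise it outputs $(g-\bm\mu)1_{\bm B}$, where $\bm B$ contains each point independently with probability $\beta=C_0/N^2$.

For $p\in\mathcal P_\rho$ and large $N$, with probability $0.99$ the two class means of $g-\bm\mu$ have the right signs and modulus at least $\rho/2$. Let $L=(L_++L_-)/2$. The number of coinciding pairs has mean $m=\binom N2\|L\|_2^2$ and variance $O(m+m^{3/2})$. So either a coincidence occurs with probability $0.99$, or $\|L\|_2^2=O(N^{-2})$. In the second case, multiplying by $1_{\bm B}$ gives class means with expectation of modulus at least $\beta\rho/2$ and variance $O(\beta N^{-2})$. Chebyshev's inequality yields $P_c\ge0.9$ when $C_0$ is a large multiple of $\rho^{-2}$. However, if $D_\pm$ is uniform on $\{g=\pm1\}$ and $|\mathcal H|\to\infty$, then with probability tending to one no features coincide and the edge is at most $2C_0/N^2$.

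\subsection{Boosting Without an Edge}

Let $\mathcal G$ be a class of $\pm1$-valued functions on $\mathcal H=\{0,1\}^d$, for each $d$. Call a rule \emph{efficient} if, given $d$ and $\rho$, it runs in time polynomial in $d$ and $1/\rho$ and outputs a circuit that computes its score. The class is \emph{efficiently agnostically learnable} if, for every distribution of examples, a classifier with error within $\epsilon$ of the best in $\mathcal G$ can be found with high probability, in time polynomial in $d$ and $1/\epsilon$.

\begin{corollary}[\textbf{Equivalence with Agnostic Learning}]\label{cor:boost}
The following are equivalent.
\begin{enumerate}
\item[(a)] For some $\kappa>0$, an efficient rule has $P_c\ge\kappa$ for all $d$ and $\rho$.
\item[(b)] The class $\mathcal G$ is efficiently agnostically learnable.
\item[(c)] For all $p\in\mathcal P_\rho$, an efficient rule returns with probability $0.99$ a score with $|\bm f|\le2$, $L_+\bm f\ge\rho/4$ and $L_-\bm f\le-\rho/4$.
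\end{enumerate}
Moreover, suppose that for one fixed $\rho$ and some $\kappa>0$, a polynomial-time rule has $P_c\ge\theta(\rho)+\kappa$ for all $d$. Then $\mathcal G$ is PAC learnable in polynomial time.
\end{corollary}

\begin{proof}
Clearly (c) implies (a). Given (b), learn a classifier with correlation at least $\rho/2$, and subtract its mean over $O(\rho^{-2})$ fresh samples. This proves (c).

Assume (a), and fix $r$ with $\theta(r)\le\kappa/2$. Consider any distribution of examples with $\E\bm\gamma g(\bm h)\ge\rho_0$ for some $g\in\mathcal G$. Let $\mu=\E\bm\gamma$, and let $q$ be the pair of class-conditional laws. For $|v|\le1$ we have $|\E\bm\gamma v(\bm h)-\cor_q(v)|\le|\mu|$. Set $\rho=r\rho_0/4$, $n=\max\{N,1/\rho\}$ and $\eta=(2n)^{-C}$, where $C\ge1$ is given by Theorem~\ref{thm:main} for $r$ and $\kappa/4$.

If $|\mu|\ge\eta/2$, a constant classifier has correlation at least $\eta/2$. Otherwise $\cor_q(g)\ge\rho_0/2$, so \eqref{eq:setup} holds, and we can sample from $q^r$ by rejection and label flipping. With probability at least $\kappa/4$, the rule returns a score for which some $\pm\sign(\bm f-\tau)$ has correlation at least $\eta/2$ with the original labels. Repeat the training, and select the score, threshold and sign on fresh examples. Thresholds have bounded VC dimension, so this finds a classifier with correlation $\eta/4$ in polynomial time, with high probability.

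Feldman's theorem \cite[Thm.~1.1]{feldman} states the following. An algorithm that attains error $\frac12-\eta'$ whenever $\mathcal G$ attains error $\frac12-\rho'$ can be boosted to excess error $\rho'+\epsilon$, in time polynomial in its own running time, $1/\eta'$ and $1/\epsilon$. This proves (b).

For the last claim, choose $r>\rho$ with $\theta(r)\le\theta(\rho)+\kappa/2$. Examples labeled by $g\in\mathcal G$ have $\cor_q(g)=1$, so the same argument gives a weak PAC learner. Weak and strong PAC learnability are equivalent \cite{schapire}.
\end{proof}

Statement (a) allows any positive margin, even one that no efficient procedure could detect. The corollary says that such a rule can be turned into a learner of optimal accuracy, and into a rule that decides reliably from $O(\rho^{-2})$ streaming observations.

\subsection{Neural Network Complexity}

Let each agent observe $h_k\in\{0,1\}^d$ and use the feedforward class of \cite{source}, with one hidden layer of $d$ arctangent nodes. We take weights and offsets bounded by a suitable polynomial in $d$, and outputs bounded by $2\omega_\rho$. Let $R(f^o)$ be the Perron average of the optimal logistic risks. For any fixed gap $\log2-R(f^o)$, the bounds in \cite{source} make exact risk minimization consistent with polynomially many samples.

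Write $\chi_s(h)=(-1)^{s\cdot h}$. The \emph{learning parity with noise} assumption \cite{bfkl} concerns examples with uniform $\bm h$ and $\E[\bm\gamma\mid\bm h]=r\chi_s(\bm h)$, for a random secret $s$. It states that, for every fixed $r\in(0,1)$, no polynomial-time algorithm distinguishes them with constant advantage from examples with independent fair labels.

\begin{corollary}[\textbf{Hardness of Consistent Training}]\label{cor:nn}
Fix $\rho\in(0,1)$ and $\kappa>0$, and let $K$ be at most polynomial in $d$. Under the above assumption, no polynomial-time rule is consistent with probability at least $\theta(\rho)+\kappa$ on all models with $R(f^o)\le\log2-I(\rho)/2$. This holds even for centralized rules with arbitrary circuits as outputs.
\end{corollary}

\begin{proof}
For integers $0\le z\le d$,
\[
(-1)^z=1+\sum_{m=1}^d(-1)^m\big[1+\sign(z-m+\tfrac12)\big].
\]
Put $z=s\cdot h$ and replace $\sign x$ by $\frac2\pi\arctan(2d^2x)$. The resulting network is within $1/d$ of $\chi_s$ on the cube. Let $\mathcal G$ consist of the functions $\sum_k\pi_k\chi_s(h_k)$. By \eqref{eq:risk} and the Lipschitz property of the loss, every model in $\mathcal P_\rho$ has $R(f^o)\le\log2-I(\rho)/2$ for large $d$. A rule as in the statement would thus have $P_c\ge\theta(\rho)+\kappa$.

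Choose $r>\rho$ with $\theta(r)\le\theta(\rho)+\kappa/2$, and give the feature of each parity example to all agents. For $s\ne0$, these are samples from $q^r$, where $\cor_q(g)=1$ for some $g\in\mathcal G$. By Theorem~\ref{thm:main}, the output has inverse-polynomial edge with probability at least $\kappa/4$. With independent labels, every score has edge zero. Estimating the edge on fresh examples distinguishes the two cases.
\end{proof}

\section{An Illustrative Example}

We close with a class for which the best guarantee can be computed in the limit. Let $K=1$, let $\mathcal G=\{\chi_s:s\ne0\}$ on $\{0,1\}^d$, and let $d\to\infty$ with $NI(\rho)/(d\log2)\to\beta$. We claim that
\begin{equation}\label{eq:step}
\sup_{\text{rules}}P_c\ \longrightarrow\ \begin{cases}\theta(\rho),&\beta<1,\\ 1,&\beta>1.\end{cases}
\end{equation}

Suppose that $\beta>1$. Reserve a small fraction of the samples, so that the remaining $N_1$ still satisfy $\liminf N_1I(\rho)/(d\log2)>1$. On these, select the parity with the largest empirical correlation. With probability tending to one, this exceeds $\rho-\epsilon$. A parity with true correlation at most $\epsilon$ reaches that value with probability at most $e^{-N_1I_\epsilon}$, where $I_\epsilon\to I(\rho)$ as $\epsilon\to0$. By the union bound, for small $\epsilon$ the selected parity has correlation above $\epsilon$ with probability tending to one. Debiasing it on the reserved samples makes it consistent.

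Suppose that $\beta<1$. Theorem~\ref{thm:free} gives the lower bound. If $P_c\ge\theta(\rho)+\kappa$ along a subsequence, choose $r>\rho$ with $\theta(r)\le\theta(\rho)+\kappa/2$ and $\beta I(r)<I(\rho)$. Let $q_s$ have $D_\pm$ uniform on $\{\chi_s=\pm1\}$. By Theorem~\ref{thm:main}, for every $s\neq0$, training on $q_s^r$ gives an edge of at least an inverse polynomial $\eta$, with probability at least $\kappa/4$. The indicator of some level set of $\bm f$ then has a Fourier coefficient of modulus at least $\eta/2$ at $s$.

Order the cube by decreasing $\bm f$. Every level set is within measure $\eta/4$ of an initial segment whose length is a multiple of $\lceil\eta2^d/4\rceil$. At most $4/\eta$ of these segments are nonempty. By Parseval's identity, each has at most $16/\eta^2$ coefficients of modulus at least $\eta/4$. Thus $\bm f$ determines a list of at most $64/\eta^3$ secrets that contains $s$ with probability at least $\kappa/4$.

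Now draw $s$ uniformly. Relative to uniform features and fair labels, the training set has likelihood ratio $\prod_j(1+r\bm\gamma_j\chi_s(\bm h_j))$. This is at most $e^{N(I(r)+o(1))}$ with probability tending to one. The list therefore contains $s$ with probability at most
\[
o(1)+\frac{64}{\eta^3}\cdot\frac{e^{N(I(r)+o(1))}}{2^d-1}\ \longrightarrow\ 0,
\]
which is a contradiction. This proves \eqref{eq:step}.

For instance, with $10\%$ label errors ($\rho=0.8$), the best guarantee stays at $\theta(0.8)\approx0.178$ until $N$ reaches about $1.88\,d$, and then jumps to one. The jump occurs at the Shannon limit for recovering the parity from its noisy labels. Below that limit, the training data and an infinite stream together improve nothing on untrained scores.

All our converses concern rules that are consistent uniformly over $\mathcal P_\rho$, as are the guarantees in \cite{source}. They do not cover rules tailored to a known feature distribution, or scores that are refitted on the stream. We also make no claim that the Cauchy scores can be stored compactly.

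\end{document}
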